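# An Asymptotic Hadwiger Theorem for Iterated Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** An H-tree is built by computing a tree decomposition of a graph and decomposing its bags again until only cliques remain. The least depth of this recursion, the iterated treewidth $\mathrm{itw}^*$, is at most the chromatic number. Hadwiger's conjecture would therefore bound it by $t-1$ on graphs with no $K_t$ minor. That conjecture has been disproved, and the best known bound is $2t-6$, or $4t-8$ if only odd minors are excluded. We prove that the maximum is $(1+o(1))t$ in both settings. When the size of the final clique is added to the depth, the maxima are $(4/3+o(1))t$ and $(3/2+o(1))t$, respectively. All four values remain the same when only path decompositions are allowed. The proof builds an H-tree greedily and assembles a clique minor from the vertices deleted along one branch.

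## I. Introduction

Tree decompositions are a basic tool in graph structure theory, algorithm design, and probabilistic inference. To design a neural architecture, Talak, Hu, Peng, and Carlone [1] applied them recursively: each bag that is not a clique is replaced by a tree decomposition of the subgraph it induces. They called the resulting hierarchy an *H-tree*.

The least depth of such a hierarchy is a graph invariant, which [1] does not study. Illingworth et al. [2] recently introduced it as $\mathrm{itw}^*$, together with a variant $\mathrm{itw}$ that also charges for the final clique, and the path versions $\mathrm{ipw}^*$ and $\mathrm{ipw}$. They showed that $\mathrm{itw}^*\le\chi$. They also bounded all four parameters linearly in $t$ on graphs with no $K_t$ minor, and on graphs with no odd $K_t$ minor. All eight bounds are recorded in [2, Table 1] as not known to be tight.

The inequality $\mathrm{itw}^*\le\chi$ suggests that the correct bound is about $t$. Coloring alone cannot prove this. Hadwiger's conjecture is false [3], and graphs with no odd $K_t$ minor can need $(3/2-o(1))t$ colors [4].

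**Contribution.** We determine all eight maxima up to an additive error $O(t^{0.999})$. The previous upper bounds [2] are in parentheses.

| Excluded | $\mathrm{itw}^*$ | $\mathrm{ipw}^*$ | $\mathrm{itw}$ | $\mathrm{ipw}$ |
|---|---|---|---|---|
| $K_t$ minor | $t$ $(2t-6)$ | $t$ $(4t-12)$ | $4t/3$ $(2t-4)$ | $4t/3$ $(4t-8)$ |
| odd $K_t$ minor | $t$ $(4t-8)$ | $t$ $(8t-16)$ | $3t/2$ $(5t-9)$ | $3t/2$ $(10t-18)$ |

We first define the *slack* of a graph, the number of vertices that one decomposition can remove from every bag (Section IV). We then construct an H-tree that removes this many vertices in each round (Section V).

We next bound its depth (Section VI). If the slack is $k\ge3$, a round deletes at least $k$ vertices. Because no round can do better, a random set of $k$ deleted vertices is usually connected and dominates almost everything that remains. So, on average, each round pays for one branch set of a clique minor. We also find the leading constants for the other parameterized classes in [2, Table 1].

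## II. Related Work

**Structure inside bags.** Seymour [5] introduced decompositions whose bags have small chromatic number, and Huynh et al. [6] proposed the corresponding weakening of Hadwiger's conjecture. Hendrey and Wood [7] study bags of small treewidth. The closest work is [2]. Its bound for minors repeatedly uses a decomposition whose bags become $K_{t-1}$-minor-free after one vertex is deleted. Our argument does not use induction on $t$.

**Clique minors and bicliques.** Building a minor from connected dominating sets goes back to Duchet and Meyniel [8], and Theorem 2 is in the spirit of results on minors in expanders [9]. Lemma 8 adapts biclique counting as in [10]. Lemma 9 is a quantitative form of a Turán-type argument of Füredi and West [11]. For lower bounds we use the complete multipartite graphs of [2], and the observation of Joret and Wood [12] that complements of graphs of girth five have treewidth at least $n-3$.

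## III. Problem Statement and Preliminaries

**Problem.** For a complete graph $G$, possibly empty, set $\mathrm{itw}^*(G)=0$ and $\mathrm{itw}(G)=|G|$. For other graphs, both parameters satisfy
$$\pi(G)=1+\min_{\mathcal T}\max_{B\in\mathcal T}\pi(G[B]),$$
where $\mathcal T$ ranges over tree decompositions whose bags are proper subsets of $V(G)$. Using path decompositions defines $\mathrm{ipw}^*\ge\mathrm{itw}^*$ and $\mathrm{ipw}\ge\mathrm{itw}$. We seek the maxima of these parameters when a clique minor or an odd clique minor is excluded. Appendix A lists the notation.

**Minors.** A *model* of order $h$ consists of $h$ disjoint connected *branch sets*, any two of which are joined by an edge. It is *odd* if its vertices are colored red and blue so that each branch set is connected by its bichromatic edges, and any two branch sets are joined by a monochromatic edge. An (odd) $K_t$ minor is an (odd) model of order $t$.

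All singleton branch sets of an odd model have the same color, which we take to be red. Every branch set then contains a red vertex. An odd model is *full* if it has no singletons, so that every branch set contains both colors.

**Small graphs.** We use the bounds [2]
$$\mathrm{ipw}^*(H)\le |H|/2,\qquad \mathrm{ipw}(H)\le |H|. \tag{1}$$
For nonadjacent $x,y$, they follow by induction from the decompositions $(N[x],\,V\setminus\{x,y\},\,N[y])$ and $(V\setminus\{x\},\,V\setminus\{y\})$. The first uses the fact that adding a vertex adjacent to all others does not increase $\mathrm{ipw}^*$.

## IV. Slack

**Definition 1 (Slack).** The *slack* of $H$ is $\mathrm{sl}(H)=|H|-1-\mathrm{pw}(H)$. Equivalently, it is the largest $k$ such that $H$ has a path decomposition in which every bag omits at least $k$ vertices.

Deleting a vertex lowers the pathwidth by at most one. Hence slack cannot increase when passing to an induced subgraph.

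A *bi-hole* of size $s$ is a pair $A,B$ of disjoint $s$-sets with no edge between them. It gives the decomposition $(V\setminus A,V\setminus B)$, and so forces $\mathrm{sl}(H)\ge s$.

Large graphs with an excluded minor have large slack.

**Theorem 2 (Slack and size).** *Let $L,T$ be integers with $4\le L\le T^{2/3}$. If $H$ has no $K_T$ minor, then*
$$|H|\le 164\,T\,\max\{\mathrm{sl}(H)+1,L\}/\sqrt L .$$

*Proof:* See Appendix B.

## V. The Greedy H-tree

### A. Rounds

A *round* computes a path decomposition of the current graph and passes to one of its bags. By definition, a recursive construction has, for each $\pi\in\{\mathrm{ipw}^*,\mathrm{ipw}\}$, a branch $V(G)=U_0\supseteq\dots\supseteq U_r$ ending at a leaf, with
$$\pi(G)\le r+\pi(G[U_r]). \tag{2}$$

A tree decomposition can be simulated in two rounds (compare [2, Lemma 6.1]). Root the tree and list its leaves in depth-first order. The unions of the bags along the root-to-leaf paths form a path decomposition. Within one union, the original bags along that path form a path decomposition, by the Helly property of subtrees.

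### B. Construction

We first remove the dependence on $|G|$.

**Theorem 3 (Reduction).** *There is $T=O(t\sqrt{\log t})$, with $T\ge t$, such that every graph with no odd $K_t$ minor can be reduced in at most nine rounds to bags that have no $K_T$ minor and have $T^{O(1)}$ vertices.*

*Proof:* See Appendix C.

**Algorithm 1 (Greedy H-tree).**

1. Apply Theorem 3.
2. While the current graph has slack at least two, take a path decomposition of minimum width and recurse on each bag.
3. Once the slack is at most one, finish using (1).

**Example.** Let $O_r$ be the complement of a perfect matching on $2r$ vertices. Its slack is one, and $\mathrm{itw}(O_r)=2r$. Its models have order at most $3r/2$, and its odd models have order at most $4r/3$ (Appendix E). These graphs account for the constants $4/3$ and $3/2$.

## VI. Depth of H-trees

**Theorem 4 (Upper bounds).** *If $G$ has no odd $K_t$ minor, then*
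$$\mathrm{ipw}^*(G)\le t+O(t^{0.999}),\qquad \mathrm{ipw}(G)\le \tfrac32t+O(t^{0.999}).$$
*If $G$ has no $K_t$ minor, then also $\mathrm{ipw}(G)\le\frac43t+O(t^{0.999})$.*

*Proof:* See Appendix D.

**Theorem 5 (Lower bounds).** *There are graphs with no $K_t$ minor and $\mathrm{itw}^*\ge t-O(t^{4/5})$, graphs with no $K_t$ minor and $\mathrm{itw}\ge\frac43t-O(1)$, and graphs with no odd $K_t$ minor and $\mathrm{itw}\ge\frac32t-O(1)$.*

*Proof:* See Appendix E.

These two theorems give the table in Section I. The next one improves the bounds $\mathrm{itw}^*\le\Delta-1$, $\mathrm{ipw}^*\le\lfloor 3\Delta/2\rfloor$, $\mathrm{ipw}\le2\Delta$, and $\mathrm{ipw}^*\le3\chi/2$ of [2].

**Theorem 6 (Degree and chromatic number).**

1. *On graphs of maximum degree at most $\Delta$, the maxima of $\mathrm{itw}^*$ and $\mathrm{ipw}^*$ are $(\frac12+o(1))\Delta$, and the maximum of $\mathrm{ipw}$ is $(1+o(1))\Delta$.*
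2. *For $k\ge2$, the maximum of $\mathrm{ipw}^*$ on $k$-colorable graphs is exactly $\lfloor3k/2\rfloor-1$.*

*Proof:* See Appendix F.

**Remark 7 (Treewidth).** For treewidth $k$, Section V-A and (1) give $\mathrm{ipw}^*\le(k+5)/2$ and $\mathrm{ipw}\le k+3$. The graphs $O_r$, which have pathwidth $2r-2$, match these bounds up to additive constants. Thus the leading constant is now known in every parameterized row of [2, Table 1].

## VII. Conclusion

We showed that the bound predicted by Hadwiger's conjecture and its odd variant holds asymptotically for the depth of H-trees, and that it is asymptotically tight. The results concern large $t$, and we have not optimized the error term. We do not prove the exact inequality $\mathrm{itw}^*\le t-1$, which remains open.

## References

[1] R. Talak, S. Hu, L. Peng, L. Carlone, "Neural trees for learning on graphs," *NeurIPS*, 2021.

[2] F. Illingworth, N. Karol, C.-H. Liu, P. Micek, B. Mohar, S. Norin, R. Steiner, D. R. Wood, "Iterated treewidth," arXiv:2612.04784, 2026.

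[3] OpenAI, "A counterexample to Hadwiger's conjecture," preprint, 2026.

[4] M. Kühn, L. Sauermann, R. Steiner, Y. Wigderson, "Disproof of the odd Hadwiger conjecture," arXiv preprint, 2025.

[5] P. Seymour, "Tree-chromatic number," *JCTB*, 2016.

[6] T. Huynh, B. Reed, D. R. Wood, L. Yepremyan, "Notes on tree- and path-chromatic number," *2019–20 MATRIX Annals*.

[7] K. Hendrey, D. R. Wood, "Optimal tree-decompositions with bags of bounded treewidth," arXiv preprint, 2025.

[8] P. Duchet, H. Meyniel, "On Hadwiger's number and the stability number," *Ann. Discrete Math.*, 1982.

[9] M. Krivelevich, B. Sudakov, "Minors in expanding graphs," *GAFA*, 2009.

[10] N. Alon, C. Shikhelman, "Many $T$ copies in $H$-free graphs," *JCTB*, 2016.

[11] Z. Füredi, D. B. West, "Ramsey theory and bandwidth of graphs," *Graphs Combin.*, 2001.

[12] G. Joret, D. R. Wood, "Nordhaus–Gaddum for treewidth," *European J. Combin.*, 2012.

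[13] I. Ben-Eliezer, M. Krivelevich, B. Sudakov, "The size Ramsey number of a directed path," *JCTB*, 2012.

[14] R. Thomas, "A Menger-like property of tree-width: the finite case," *JCTB*, 1990.

[15] J. Geelen, B. Gerards, B. Reed, P. Seymour, A. Vetta, "On the odd-minor variant of Hadwiger's conjecture," *JCTB*, 2009.

[16] P. Erdős, "Graph theory and probability," *Canad. J. Math.*, 1959.

[17] O. Favaron, "On a conjecture of Fink and Jacobson concerning $k$-domination and $k$-dependence," *JCTB*, 1985.

## Appendix

### A. Notations

Graphs are finite and simple, and $|H|$ is the number of vertices of $H$. We write $F$ for the complement of the graph under discussion, $N_F(v)$ for a neighborhood in $F$, and $C(A)=\bigcap_{v\in A}N_F(v)$.

Suppose $j$ distinct elements are drawn uniformly from a set of size at least $j^2$. Every event then has at most twice the probability it has under $j$ independent draws, since independent draws are distinct with probability at least $1/2$. We call this the *comparison bound*.

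### B. Proof of Theorem 2

**Lemma 8 (Sampling).** *Let $H$ have $n$ vertices and no bi-hole of size $s$. Draw $x_1,\dots,x_a,y_1,\dots,y_b$ independently and uniformly, where $a,b\le2s$. The probability $p(a,b)$ that every $x_iy_j$ is an edge of $F$ is at most $(6s/n)^{ab/(4s)}$.*

*Proof:* We may assume $a,b\ge1$ and $n\ge6s$. We have $p(a,b)=\mathbb E\,(|C(\{x_1,\dots,x_a\})|/n)^b$. Hence $p(a,b)^{1/b}$ is nondecreasing in $b$. By symmetry, $p(a,b)\le p(2s,2s)^{ab/(4s^2)}$.

In the event defining $p(2s,2s)$, one of the two sequences takes fewer than $s$ values. Thus
$$p(2s,2s)\le2\binom ns(s/n)^{2s}\le(6s/n)^s.\qquad\square$$

Now let $s=\max\{\mathrm{sl}(H)+1,L\}$, so that $H$ has no bi-hole of size $s$. As in [13], run depth-first search until the finished and unvisited sets have equal size. No edge joins these sets, so the stack is a path with at least $|H|-2s$ vertices.

Cut this path into segments of $\ell=\lceil s/L\rceil\le2s/L$ vertices, leaving fewer than $\ell$ over. Contract the segments and delete all other vertices. The resulting minor $H'$ has no bi-hole of size $L$. It suffices to show that $n'=|H'|<80T\sqrt L$, because then
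$$|H|\le2s+\ell(n'+1)\le164sT/\sqrt L.$$

Suppose $n'\ge80T\sqrt L$. Then $n'\ge80L^2$. Put $b=\lceil4\sqrt L\rceil\le\min\{2L,5\sqrt L\}$, and draw $2T$ disjoint random $b$-sets in $H'$. By Lemma 8 and the comparison bound, two given sets have no edge between them with probability at most $2(6L/n')^4\le2/n'^2$. We can therefore fix a choice in which all pairs of sets are joined.

We make $T$ of these sets connected, one at a time, adding at most $b+1$ unused vertices to each. At most $4Tb\le n'/4$ vertices are ever used, so more than $L^2+L$ remain unused.

Some unused vertex $w$ has a set $Z$ of $L$ unused neighbors. Otherwise, any $L$ unused vertices and their unused neighbors would number at most $L^2$, giving a bi-hole of size $L$. Fewer than $L$ vertices outside $Z$ have no neighbor in $Z$, and more than $T\ge L$ sets are unprocessed. So in some unprocessed set, every vertex has a neighbor in $Z$. Add $w$ and one such neighbor per vertex to that set.

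After $T$ steps we have a $K_T$ minor, a contradiction. $\square$

### C. Proof of Theorem 3

We use three known results.

- **Lean decompositions [14].** Every graph $G$ has a tree decomposition in which any two $j$-subsets of one bag are joined by $j$ disjoint paths of $G$, for every $j$.
- **Odd minors [15, Theorem 13].** There is a constant $c_0$, which we may take to be at least $20$, with the following property. Suppose $G$ has no odd $K_t$ minor but has a model of order $T=\lceil c_0t\sqrt{\log 12t}\rceil$. Then, for some set $X$ with $|X|<8t$, the block of $G-X$ that meets all branch sets disjoint from $X$ is bipartite.
- **Bags of small treewidth [7].** There is a polynomial $f$ such that every graph with no $K_T$ minor has a tree decomposition whose bags induce subgraphs of treewidth at most $f(T)$.

Spend two rounds to reach a bag $B$ of a lean decomposition. Suppose $G[B]$ contains a model of order $T$. Apply the second result to this model in $G$, obtaining $X$ and a bipartite block with vertex set $Y$. Then $|B\cap Y|\ge T-8t>8t$.

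A component $K$ of $G-X-Y$ has at most one neighbor in $Y$, and hence at most $8t$ neighbors in all. If $|K\cap B|>8t$, leanness would give $8t+1$ disjoint paths from $K\cap B$ to $Y\cap B$, which is impossible.

Therefore $B\setminus X$ splits into two independent sets and a set whose induced components have at most $8t$ vertices each. Spend one round on each of these three sets, using bags that consist of one component of the set and everything outside the set. At most $16t+2<T$ vertices remain.

In either case, after at most five rounds the current graph has no $K_T$ minor. By the third result, two further tree decompositions leave at most $f(T)+1$ vertices. They cost four rounds. $\square$

### D. Proof of Theorem 4

The proof has four parts.

1. Small slack implies that random sets are nearly dominating.
2. This lets us enlarge a model using the vertices deleted at slack $k\ge3$.
3. We construct initial models at slack at most two.
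4. We combine these along a branch of Algorithm 1.

Throughout, $t$ is large, implied constants are absolute, and
$$\delta=1/300,\qquad L=\lceil t^\delta\rceil,\qquad N=t^{1+\delta},\qquad m=t^{1-2\delta}.$$

#### 1) Domination

If $A,B$ are disjoint nonempty sets with no edge between them, then
$$\big(V\setminus C(A),\ V\setminus(A\cup B),\ V\setminus C(B)\big) \tag{3}$$
is a path decomposition. Indeed, $A$ occurs only in the first bag, which contains all its neighbors. The same holds for $B$ and the last bag. The middle bag contains all other vertices.

**Lemma 9 (Domination).** *Let $\mathrm{sl}(H)<2a$, and let $D\subseteq V(H)$ have at least $2a$ vertices. A uniformly random $a$-subset $A$ of $D$ satisfies $\mathbb E|C(A)|\le9a|H|/|D|$.*

*Proof:* Let $n=|H|$. By (3), every bi-hole $(A,B)$ of size $a$ has $|C(A)|<2a$ or $|C(B)|<2a$. The number of ordered bi-holes is therefore at most $2\binom na\binom{2a-1}a\le4^a\binom na$. It follows that
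$$\mathbb E\binom{|C(A)|}{a}\le4^a\binom na\Big/\binom{|D|}a\le(8n/|D|)^a.$$
Every integer $c\ge0$ satisfies $(c/a)^a\le1+\binom ca$. Jensen's inequality now gives $\mathbb E|C(A)|/a\le1+8n/|D|$. $\square$

#### 2) Extension

**Lemma 10 (Extension).** *Let $|H|\le N$ and $\mathrm{sl}(H)\le k$, where $3\le k\le L$. Let $D\subseteq V(H)$.*

*(a) If $H-D$ has a model of order $h$, then $H$ has one of order at least $h+|D|/k-O(m)$.*

*(b) The same holds for full odd models.*

*(c) If $H-D$ has an odd model of order $h$, then $H$ has one of order at least $h+\frac23|D|/k-O(m)$.*

*Proof:* We may assume $|D|\ge m$. For $v\in V(H)$, put $d_v=|N_F(v)\cap D|$ and $x_v=d_v/|D|$. Let $a=\lfloor k/2\rfloor+1$. Then $a\ge2$, $2a>k$, and $k\ge4a/3$.

*Exceptional vertices.* Lemma 9 states that
$$\sum_v\binom{d_v}{a}\Big/\binom{|D|}{a}\le9aN/m=O(t^{4\delta}).$$
If $d_v\ge2a^2$, the summand is at least $x_v^a(1-a/d_v)^a\ge x_v^a/2$. The other vertices contribute at most $N(2a^2/m)^2=o(1)$ to $\sum_vx_v^a$. Hence $\sum_vx_v^a=O(t^{4\delta})$.

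The set $E=\{v:x_v^a>t^{-1/2}\}$ therefore has $O(m)$ elements, and
$$\eta:=\sum_{v\notin E}x_v^k\le t^{-1/6}\sum_vx_v^a=O(t^{-3\delta}). \tag{4}$$

*Random groups.* Put $b=\lfloor k/2\rfloor$. Let $r=\lceil k/2\rceil$ in cases (a) and (b), and $r=k$ in case (c). Draw $\lfloor|D|/(r+b)\rfloor$ disjoint random groups from $D$, each with $r$ red and $b$ blue vertices. Discard all old branch sets and groups that meet $E$. This loses $O(m)$ sets.

*Connectivity.* Split the positions of a group into two nonempty sides, the smaller of size $z$. Consider a side with $i$ red positions and $j\le b/2$ blue positions. The number of red–blue pairs across the split is $i(b-j)+j(r-i)$. This is at least $(i+j)b/2$ if $i\le r/2$, and at least $rb/4$ otherwise. Since $z\le r$, it is always at least $zb/4\ge z(k+1)/16$.

These pairs form two complete bipartite patterns on disjoint positions. Apply Lemma 8 to each, in $H[D]$ with $s=k+1$, and then use the comparison bound. The probability that the bichromatic edges fail to connect the group is at most
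$$2\sum_{z\ge1}(2k)^z\left(\frac{6(k+1)}{m}\right)^{z/64}=O\big(t^{\delta+(3\delta-1)/64}\big)=O(t^{-3\delta}).$$

*Conflicts.* Say that a group *conflicts* with a disjoint set $B$ if the edge between them required by the model is missing.

- In case (a), fix $u\in B$. A conflict puts all $k$ vertices of the group in $N_F(u)$.
- In case (b), fix a red $u\in B$ and a blue $v\in B$. A conflict puts the red vertices in $N_F(u)$ and the blue vertices in $N_F(v)$.
- In case (c), fix a red $u\in B$. A conflict puts the $k$ red vertices in $N_F(u)$.

Set $v=u$ in cases (a) and (c). Under independent draws, each of these events has probability at most $x_u^k+x_v^k$.

By the comparison bound, a given group conflicts with some old branch set avoiding $E$ with probability $O(\eta)$. If $B$ is another group, its designated vertices are uniform in $D$. Applying the comparison bound to both groups, the probability that $B$ avoids $E$ and a conflict occurs is $O(\eta/|D|)$. Summing over all such $B$ again gives $O(\eta)$.

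Discard every group that fails the connectivity test or has one of these conflicts. By (4), the expected number discarded is $O(Nt^{-3\delta})=O(m)$. The remaining sets form a model of the required kind. Finally, $r+b=k$ in (a) and (b), and $r+b\le3k/2$ in (c). $\square$

#### 3) Initial Models

**Lemma 11 (Slack two).** *Let $|H|\le N$ and $\mathrm{sl}(H)\le2$. Partition $V(H)$ into sets $P,Q$ of sizes $p,q$, and suppose $\mathrm{sl}(H[Q])\le1$. Then $H$ has*

*(a) a model of order at least $\frac34(p/2+q)-O(m)$;*

*(b) a full odd model of order at least $(p+q)/2-O(m)$;*

*(c) an odd model of order at least $\frac23(p/2+q)-O(m)$.*

*Proof:* We may assume $|H|\ge4$. Lemma 9, with $a=2$ and $D=V(H)$, gives $\sum_v\binom{\deg_Fv}2=O(N^2)$. So only $O(m)$ vertices have $F$-degree above $d=t^{2/3}$. Delete them. The hypotheses persist, and $p,q$ change by $O(m)$.

Call a quantity *negligible* if it is $O(Nd)$. Note that $Nd=o(m^2)$, and that the number of edges of $F$ is negligible.

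**Assertion 1.** *$F[Q]$ is a forest of stars.*

Otherwise some edge $xy$ of $F[Q]$ has both ends of degree at least two. Then (3), with $A=\{x\}$ and $B=\{y\}$, shows that $\mathrm{sl}(H[Q])\ge2$.

**Assertion 2.** *The number of paths $xwy$ in $F$ with $|C(\{x,y\})|\ge2$ is negligible.*

Such a path lies on a cycle $xwyw'$ of $F$. The sequence
$$\big(V\setminus N_F(x),\ V\setminus\{x,w,w'\},\ V\setminus\{x,y,w\},\ V\setminus N_F(w)\big)$$
is a path decomposition of $H$. Since $\mathrm{sl}(H)\le2$, one of $x,w$ has $F$-degree at most two. There are $O(Nd)$ paths with this property.

*Part (b).* Take a maximal odd model consisting of edges $u_iv_i$, with $u_i$ red and $v_i$ blue. Let $I$ be the set of unused vertices, and put $d_I(w)=|N_F(w)\cap I|$.

A red–blue pair $(x,y)\in I^2$ can be added unless $x=y$, or $xy\in F$, or $xu_i,yv_i\in F$ for some $i$. The first two conditions exclude negligibly many pairs. By Assertion 2, the third excludes at most
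$$\sum_id_I(u_i)d_I(v_i)\le\tfrac12\sum_wd_I(w)^2\le\tfrac12|I|^2+O(Nd).$$
Maximality therefore forces $|I|<m$.

*Part (a).* If $p\ge2q$, use (b). Otherwise, use Assertion 1 to choose a clique $Q_0\subseteq Q$ of $H$ with $\lceil q/2\rceil$ vertices. Let $Q_1=Q\setminus Q_0$.

Call a pair $(x,y)\in Q_1\times(P\cup Q_1)$ *good* if $xy\in E(H)$, $|C(\{x,y\})|\le1$, and $C(\{x,y\})\cap Q=\emptyset$. Since $F[Q]$ has at most $q$ edges, the last condition fails for at most $2qd$ pairs. With Assertion 2, negligibly many pairs are not good. Any family of disjoint good pairs, together with the singletons of $Q_0$, is a model.

Greedily choose disjoint good pairs between $Q_1$ and $P$. Their number is $j\ge\min\{p,q/2\}-O(m)\ge p/4-O(m)$. Next, cover all but $m$ of the remaining vertices of $Q_1$ by disjoint good pairs. Finally, apply Lemma 10(a), with $k=3$, to the unused part of $P$. Up to $O(m)$, the order is at least
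$$\frac q2+j+\frac{q/2-j}{2}+\frac{p-j}{3}=\frac{3q}4+\frac p3+\frac j6\ \ge\ \frac{3q}4+\frac{3p}8-O(m).$$

*Part (c).* If $p\ge q$, use (b). Otherwise let $j=\lfloor(q-p)/3\rfloor$. Take a union of components of $F[Q]$ with between $2j$ and $2j+d+1$ vertices. It contains a $j$-vertex clique $Q_0$ of $H$.

Let $R$ be the part of $Q$ outside this union, and let $Y=V(H)\setminus(R\cup Q_0)$. Both sets have at least $p+j-O(m)$ vertices. Every vertex of $R$ is adjacent in $H$ to all of $Q_0$.

Start with the vertices of $Q_0$ as red singletons. Greedily add edges $u_iv_i$, with $u_i\in R$ red and $v_i\in Y$ blue, keeping the model odd. An unused pair $(x,y)\in R\times Y$ is excluded only if $xy\in F$, or $xu_i,yv_i\in F$ for some $i$. The latter condition excludes at most $\sum_i|N_F(u_i)\cap Q|\,d\le2qd$ pairs.

The process therefore continues until $R$ or $Y$ has fewer than $m$ unused vertices. The order is at least $p+2j-O(m)=(p+2q)/3-O(m)$. $\square$

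#### 4) Counting Rounds

Fix a branch of the first two steps of Algorithm 1. During step 2, the slack never increases.

By Theorem 2, a round of step 2 at slack at least $L$ deletes at least a fraction $\sqrt L/(328T)$ of the vertices. Step 2 starts with $T^{O(1)}$ vertices, so the number of these rounds is $O(T\log T/\sqrt L)=O(t^{0.999})$. Once the slack is below $L$, Theorem 2 leaves at most $164T\sqrt L\le N$ vertices.

For $2\le k<L$, let $D_k$ be the set of vertices deleted in the rounds of step 2 that start at slack $k$. Let $Q$ be the final set. Put
$$p=|D_2|,\qquad q=|Q|,\qquad S=\sum_{3\le k<L}|D_k|/k.$$
A round at slack $k$ deletes at least $k$ vertices. So the branch has at most $S+p/2+O(t^{0.999})$ rounds.

The graph induced by $Q\cup D_2\cup\dots\cup D_k$ is the first graph in step 2 with slack at most $k$. Apply Lemma 11 to $Q\cup D_2$, and then the corresponding part of Lemma 10 for $k=3,\dots,L-1$. Up to a total loss $O(Lm)=O(t^{1-\delta})$, we find in $G$:

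- a full odd model of order at least $S+p/2+q/2$;
- a model of order at least $\frac34(S+p/2+q)$;
- an odd model of order at least $\frac23(S+p/2+q)$.

The first and third have order less than $t$. So does the second if $G$ has no $K_t$ minor. By (1), we have $\mathrm{ipw}^*(G[Q])\le q/2$ and $\mathrm{ipw}(G[Q])\le q$. The branch was arbitrary, so (2) proves the theorem. $\square$

### E. Proof of Theorem 5

The singleton branch sets of a model form a clique. Hence, in an $n$-vertex graph with clique number $\omega$, every model has order at most $(n+\omega)/2$.

**Complements of graphs of girth five.** For large $n$, the probabilistic deletion argument [16] gives an $n$-vertex graph of girth at least five and independence number at most $n^{4/5}$. Let $G$ be its complement, so that $\omega=\omega(G)\le n^{4/5}$.

Consider a tree decomposition of an induced subgraph $H$ of $G$. Any two edges of $H$ intersect or are joined by an edge, because the complement has no 4-cycle. By the Helly property, some bag meets every edge. The vertices outside this bag are independent in $H$, so there are at most two of them.

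Induction gives $\mathrm{itw}^*(H)\ge(|H|-\omega)/2$. Taking $n=2t-\lceil(2t)^{4/5}\rceil-1$ proves the first claim.

**Complements of matchings.** An induced subgraph $H$ of $O_r$ has minimum degree at least $|H|-2$. So each of its tree decompositions has a bag omitting at most one vertex. By induction, $\mathrm{itw}(H)\ge|H|$, and $\mathrm{itw}^*(H)$ is at least the number of nonedges of $H$. In particular, $\mathrm{itw}(O_r)\ge2r$ and $\mathrm{itw}^*(O_r)\ge r$. Models in $O_r$ have order at most $3r/2$, which proves the second claim.

Suppose an odd model in $O_r$ has $a$ singletons, $b$ pairs, and $c$ larger branch sets. Then $a+2b+3c\le2r$. The red vertex of each pair is adjacent to every singleton. It is therefore neither a singleton nor the matching partner of one, so $2a+b\le2r$. Adding the two inequalities gives $a+b+c\le4r/3$, which proves the third claim. $\square$

### F. Proof of Theorem 6

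#### 1) Maximum Degree

The graphs $O_r$ give the lower bounds. For the upper bounds, fix a positive integer $b$ and let $\epsilon=1/b$.

Every graph has a set $X$ that induces maximum degree at most one and contains at least two neighbors of each vertex outside it [17]. To obtain one, maximize $3|X|-2|E(G[X])|$.

Write the current set as $Y\cup Z$, where initially $Z=\emptyset$. A *step* chooses such a set $X$ in $G[Y]$ and uses the bags $(Y\setminus X)\cup Z\cup K$, where $K$ ranges over the components of $G[X]$. It then replaces $Y$ by $Y\setminus X$, and $Z$ by $Z\cup K$. After $i$ steps, all degrees in $G[Y]$ are at most $\Delta-2i$.

After every $b$ steps, use the decomposition $(N[Z],Y)$ of the current graph. In the bag $Y$, reset $Z=\emptyset$. A branch that always takes this bag has at most $2b$ vertices left after $(1+\epsilon)(\Delta/2+1)$ rounds.

Suppose instead that the branch enters $N[Z]$ after $i$ steps. This bag has at most $2b(\Delta+1)$ vertices. While more than $\Delta-2i+\epsilon\Delta$ vertices remain, the complement has edge density bounded below in terms of $\epsilon$. The Kővári–Sós–Turán theorem then supplies bi-holes whose size tends to infinity with $\Delta$. So $o(\Delta)$ rounds leave at most $\Delta-2i+\epsilon\Delta$ vertices.

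Now (1) and (2) give $\mathrm{ipw}^*\le(\frac12+O(\epsilon))\Delta+o(\Delta)$ and $\mathrm{ipw}\le(1+O(\epsilon))\Delta+o(\Delta)$. Let $\epsilon\to0$. $\square$

#### 2) Chromatic Number

**Upper bound.** In round $i$, each bag keeps at most one vertex $z_i$ of color class $i$. It also keeps all other current vertices, except possibly $z_1,z_2$. Order the bags in five groups:

1. those whose vertex is adjacent to $z_1$ but not $z_2$;
2. one bag with no vertex of the class;
3. those whose vertex is adjacent to both;
4. those whose vertex is adjacent to $z_2$ but not $z_1$;
5. the rest.

If $z_1$ is present from an earlier round, keep it in groups 1–3 only. Likewise, keep $z_2$ in groups 2–4 only.

After $k$ rounds, whichever of $z_1,z_2$ remain are adjacent to all other remaining vertices. By (1), a further $\lfloor(k-2)/2\rfloor$ rounds suffice.

**Lower bound.** A *configuration* is a graph whose complement $F$ is the union of $c$ disjoint cliques, called *classes*, and the following mutually disjoint pieces, which cover all vertices:

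- $p$ isolated edges outside the classes;
- $o\le3$ *open* stars, each with its center outside the classes and one leaf in every class;
- *fresh* stars, each with its center in one class and one leaf in every other class.

Put $\phi=(3c+2p+o-3)/2$. We claim that $\mathrm{ipw}^*\ge r$ whenever $\phi>r-1$ and each class contains at least $2r+3$ fresh centers. A configuration with $c=k$ and $p=o=0$ is $k$-colorable, so the claim gives the bound $\lceil3(k-1)/2\rceil=\lfloor3k/2\rfloor-1$.

We use induction on $r$, the case $r=0$ being trivial. For $r\ge1$ the graph is not complete. Fix a path decomposition, and let $F'\subseteq F$ consist of the pairs that share no bag. View each vertex as an interval. Then:

(i) Any two disjoint edges of $F'$ are joined by an edge of $F'$, since interval graphs have no induced 4-cycle.

(ii) There are no three disjoint edges $v_jz_j\in F'$ with $v_jz_l\notin F'$ for all $j\ne l$. Otherwise, by symmetry, $v_1$ lies to the right of $z_1$ and $v_2$ lies to the right of $z_2$. Then each of $z_1,z_2$ would end strictly after the other.

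An $F'$-independent set lies in one bag, and $\mathrm{ipw}^*$ is monotone under induced subgraphs. It therefore suffices to find an $F'$-independent configuration that loses at most one in $\phi$, and at most two fresh centers in each surviving class.

If an isolated edge of $F$ lies in $F'$, then by (i) it is the only edge of $F'$. Delete its ends, and we are done. Otherwise we either finish directly or find a class that meets all edges of $F'$.

- Suppose an edge of $F'$ joins two fresh stars. It lies in some class $K$. Delete both stars. By (i), all remaining edges of $F'$ meet $K$.
- Otherwise, by (i), at most one fresh star contains an edge of $F'$. Delete it. If at most two open stars meet all remaining edges of $F'$, delete them, and we are done.
- In the remaining case $o=3$, and each open star $j$ meets an edge $e_j\in F'$ that avoids the other two. This edge joins a leaf to its center, or to a fresh vertex of its class. By (i), the three leaves lie in one class $K$. By (i) again, an edge of $F'$ avoiding $K$ would meet all three open stars, which is impossible.

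Now every edge of $F'$ meets $K$. Delete $K$ and the fresh stars centered in it, with one exception.

If $o<3$, then by (ii) some fresh star centered in $K$ contains no edge of $F'$. Keep it as an open star.

If $o=3$, then by (ii) the center of some open star and its leaf in $K$ do not form an edge of $F'$. Keep this pair as an isolated edge, and delete the other leaves of that star.

In both cases the result is $F'$-independent, and $\phi$ has decreased by exactly one. $\square$
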